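# A Cube-Root Law for Sequential Preference Acquisition with Biased LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model trained on feedback from an LLM judge must separate human preferences from the judge's own deviations. Nuisance-Adjusted Optimal Design (NAOD) selects comparisons for this purpose and freezes the selection before any current label is seen. Its authors ask about learning the deviation and selecting comparisons jointly. We determine the largest possible benefit of doing so, up to logarithmic factors, in their local Bradley–Terry model. Suppose the reward has dimension $d$, there are $L$ query types, and the reward and deviation range over a symmetric convex set. We prove that sequential acquisition can lower the minimax policy risk of the best frozen procedure by a factor of at most $C\min\{(d\log 2L)^{1/3},\sqrt d\}$. The constant is universal. We then construct instances that attain this factor, up to $O(\log^4 d)$, for every $L\ge d^9$. The largest gain is therefore $d^{1/3+o(1)}$ for large polynomial pools. It grows as the cube root of $\log L$ until $\log L$ reaches $\sqrt d$.

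## 1 Introduction

LLM judges supply preference labels cheaply, but these labels can differ systematically from human ones. Du et al. (2026) model the difference by a nuisance term in the judge's log odds. Their method, NAOD, chooses the comparisons that are most informative about the induced policy after this term is accounted for. When the deviation lies in a known subspace, their criterion equals the local minimax risk of the chosen allocation.

In practice the subspace is learned, and some deviation remains outside it. Du et al. show that this residual can affect risk at leading order and reverse the ranking of two designs. They propose joint learning and selection as future work. A sequential procedure could locate the judge's errors with its early labels and concentrate the remaining budget there.

We ask how much this can achieve. We describe what is known about the deviation by a symmetric convex set, such as a bounded part of the learned subspace enlarged by an error ball in any norm. We then compare the best sequential procedure with the best frozen one, allowing both to use any estimator.

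Our contributions are as follows.

- We prove a lower bound for every sequential procedure: its gain is $O(\min\{(d\log 2L)^{1/3},\sqrt d\})$. The bound does not involve the nuisance dimension, the conditioning of the information, or the division of labels between humans and the judge.
- We construct instances with a known representation and $\ell_1$-bounded nuisance coefficients that attain this gain up to $O(\log^4d)$. The gain is over all frozen procedures, including NAOD.
- Together, these results determine how the value of sequential acquisition depends on pool size.

## 2 Related Work

**Preference acquisition with biased judges.** Active preference learning selects comparisons under a label budget (Muldrew et al., 2024; Mukherjee et al., 2024). Dorner et al. (2025) and Xu et al. (2026) give limits on debiasing LLM judges. Our model and loss come from Du et al. (2026), whose guarantees condition on a selection made in advance.

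**The power of adaptive measurement.** The closest results concern linear problems in information-based complexity. On symmetric convex classes, adaptivity improves deterministic algorithms by at most a factor of two (Gal & Micchelli, 1980). Heinrich (2023) found polynomial gains for randomized algorithms, and Kunsch et al. (2024) obtained an error ratio of order $\sqrt{n/\log n}$ with $n$ measurements. Krieg et al. (2024) showed that the exponent $1/2$ is maximal for symmetric classes and Hilbert targets. Krieg et al. (2026) treat nonsymmetric classes. These results count noiseless measurements, and their bounds grow with $n$. Here labels are noisy, $n\to\infty$, and the gain is governed by $d$ and $L$.

**Adaptive design under noise.** Haupt et al. (2011) and Arias-Castro et al. (2013) study sparse signals, and Maiti et al. (2026) study best-arm identification. The screening stage of our construction follows the idea, found in Haupt et al. and in Heinrich, of estimating sizes before reallocating measurements. Our frozen bound uses the duality between moduli of continuity and linear estimators (Donoho, 1994). We know of no earlier cube-root law in the target dimension and pool size.

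## 3 Problem Setting

**The local preference model.** A query type $i\in\{1,\dots,L\}$ consists of a comparison with feature $X_i\in\mathbb R^d$ and an annotator, either a human or the judge. Types may be queried repeatedly. At sample scale $n$, the human reward parameter is $\theta_0+h/\sqrt n$. Each query of type $i$ returns a fresh Bernoulli label with mean
$$\sigma\!\left(o_i+\frac{X_i^\top h+e_i}{\sqrt n}\right),$$
where $\sigma$ is the sigmoid and $o_i$ is the known logit at the analysis center. For human types, $e_i=0$. For judge types, $e_i$ contains both the local nuisance term and the representation residual of Du et al.

The parameter $\eta=(h,e)$ lies in a known compact convex set $\mathcal H=-\mathcal H$.

**Performance metric.** Let $F$ be the optimal value of the KL-regularized policy objective. Deploying the policy induced by $\widehat\theta$ under reward $\theta$ costs
$$D_F(\theta,\widehat\theta)=F(\theta)-F(\widehat\theta)-\nabla F(\widehat\theta)^\top(\theta-\widehat\theta).$$
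The function $F$ is smooth and convex. We assume $G_0=\nabla^2F(\theta_0)\succ0$.

**Frozen and sequential acquisition.** The budget is a compact convex set $\Xi\subset\mathbb R_+^L$ that is closed under decreasing coordinates. The vector of query counts, divided by $n$, must lie in $\Xi$. One example is a budget of $n$ judge labels and $\kappa n$ human labels.

A *sequential* procedure may choose each query from earlier labels. A *frozen* procedure chooses all queries before seeing any label. Both may randomize. Define
$$R_n^{\rm seq}=\inf_{\text{sequential}}\ \sup_{\eta\in\mathcal H}\ n\,\mathbb E_\eta D_F(\theta_0+h/\sqrt n,\widehat\theta),$$
and define $R_n^{\rm fr}$ in the same way over frozen procedures.

The symbols $C$, $c$ and $\lesssim$ refer to universal constants. Unmarked norms are Euclidean or Frobenius.

## 4 The Cost of Freezing the Design

### 4.1 A Lower Bound for Sequential Acquisition

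Write
$$\Lambda(d,L)=\min\{(d\log 2L)^{1/3},\sqrt d\}.$$

**Theorem 4.1 (Largest possible gain).** *For every instance of Section 3,*
$$\liminf_{n\to\infty}R_n^{\rm seq}\ \ge\ \frac{c}{\Lambda(d,L)}\,\limsup_{n\to\infty}R_n^{\rm fr}.$$

For fixed $d$, joint learning and selection can thus improve on the best frozen procedure only by a constant factor, however rich the deviation class is. That frozen procedure depends on $\mathcal H$ and may use a nonlinear estimator. It need not be NAOD.

### 4.2 Origin of the Cube Root

Suppose a sequential procedure has risk $A$, and fix an integer $s$. The proof in Appendix B extracts fixed allocations with two properties.

The first estimates any direction outside an $O(s)$-dimensional subspace with squared bias $O(sA)$ and variance $O(A/s)$. It can therefore resolve $s^2$ nats of uncertainty at risk $O(sA)$. The second leaves about $\sqrt{ds\log L}$ nats of uncertainty at the relevant resolution. These quantities balance when $s^3=d\log L$.

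## 5 Learning the Judge Deviation During Acquisition

### 5.1 A Matching Instance

**Theorem 5.1 (Attainment).** *For all sufficiently large $d$ and every $L\ge d^9$, there is an instance with at most $L$ types such that*
$$\limsup_{n\to\infty}R_n^{\rm seq}\ \le\ \frac{C\log^4d}{\Lambda(d,L)}\,\liminf_{n\to\infty}R_n^{\rm fr},\qquad \liminf_{n\to\infty}R_n^{\rm fr}>0.$$
*It has $G_0=I$ and a budget of $n$ judge labels and $n/d^2$ human labels. Its parameter set is*
$$\mathcal H=\{(h,Wa):\|h\|\le R,\ \|a\|_1\le1\},$$
*where $W$ is known and $R\ge\sqrt d$ is arbitrary.*

In this instance, a few comparisons reveal the sum of the human reward and a distortion caused by the judge. The remaining comparisons have $X_i=0$ and measure only the deviation. The sequential procedure first finds the large components of the distortion. It then uses a small sketch of the remainder to choose specialized comparisons on which that remainder is easy to measure. Appendix C gives the construction.

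### 5.2 Dependence on Pool Size

The two theorems give the following worst-case gains, up to powers of $\log d$.

| Number of query types | Largest gain |
|---|---|
| $L=d^{\alpha}$, fixed $\alpha\ge9$ | $d^{1/3}$ |
| $L=\exp(d^{\alpha})$, $0<\alpha<1/2$ | $d^{(1+\alpha)/3}$ |
| $L\ge\exp(\sqrt d)$ | $d^{1/2}$ |

In particular, a gain of $d^{1/3+\varepsilon}$ requires $\exp(\Omega(d^{3\varepsilon}))$ types.

## 6 Conclusion

We determined, up to $O(\log^4d)$, how far a frozen design can be improved by learning the judge deviation during acquisition. The results concern the local regime with repeatable queries. Theorem 4.1 proves that a good frozen procedure exists but does not compute it efficiently, and the matching instances are synthetic. The logarithmic gap, pools smaller than $d^9$, and nonsymmetric deviation classes are not resolved here.

# Appendix

## A Technical Foundations

This appendix lists the standard tools and relates the label experiment to a Gaussian one. We use the linear functions of $\eta$
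$$u=G_0^{1/2}h,\qquad f_i=\sqrt{\sigma'(o_i)}\,(X_i^\top h+e_i),$$
and write $\|f\|_\xi^2=\sum_i\xi_if_i^2$. Primes and subscripts on $\eta$ carry over to $u$ and $f$.

### A.1 Standard Tools

**(T1) Entropy.** The Donsker–Varadhan inequality is $\mathbb E_Q\varphi\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\exp\varphi$. If $P$ is standard Gaussian or uniform on a sign cube, it gives $\|\mathbb E_QZ\|^2\le2\,\mathrm{KL}(Q\|P)$. Hence $\mathbb E\|\mathbb E[Z\mid Y]\|^2\le2I(Z;Y)$ for $Z\sim P$.

**(T2) Minimax.** Supremum and minimum may be exchanged for a concave–convex function that is continuous in a minimizing variable ranging over a compact convex set (Fan, 1953). In a Gaussian shift model with compact parameter set and squared loss, the minimax risk is the supremum of the Bayes risks.

**(T3) Hypercontractivity** (Nelson, 1973). For independent standard Gaussian vectors $g,g'$, let $T_\vartheta\varphi(g)=\mathbb E_{g'}\varphi(\vartheta g+\sqrt{1-\vartheta^2}g')$. If $q\ge2$ and $\vartheta=(q-1)^{-1/2}$, then $\|T_\vartheta\varphi\|_{L^q}\le\|\varphi\|_{L^2}$. For centered $\varphi$, also $\|T_\vartheta\varphi\|_{L^2}\le\vartheta\|\varphi\|_{L^2}$.

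**(T4) Matrix Khintchine** (Buchholz, 2001). Let $A_l$ be $d_1\times d_2$ matrices with $\sum A_lA_l^\top\preceq vI$ and $\sum A_l^\top A_l\preceq vI$. For independent signs $w_l$ and $H=\sum w_lA_l$,
$$\mathbb E\operatorname{tr}(HH^\top)^p\le(d_1+d_2)(2pv)^p.$$
The left side is unchanged for $2p$-wise independent signs. Such signs on $N$ coordinates can be drawn from a family of at most $2(2N)^p$ vectors (Alon et al., 1986).

**(T5) Matrix Chernoff** (Tropp, 2012). Take $r$ i.i.d. positive semidefinite $D\times D$ matrices with operator norm at most $K$ and mean at least $\frac34I$. Their average is at least $\frac12I$, except with probability $D\exp(-r/24K)$.

### A.2 Labels and Gaussian Queries

**Lemma A.1.** *For all large $n$ and every $A>4R_n^{\rm seq}$, there are data laws $P_\eta$, an estimator $\widehat u$, and allocations $\xi(\eta)\in\Xi$ such that, for all $\eta,\eta'\in\mathcal H$,*
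$$\mathbb E_\eta\|\widehat u-u\|^2\le A,\qquad \mathrm{KL}(P_\eta\|P_{\eta'})\le\|f-f'\|^2_{\xi(\eta)}.\tag{1}$$
*For $A>4R_n^{\rm fr}$, the same holds with $\xi(\eta)$ independent of $\eta$.*

*Proof.* Take a procedure with scaled risk below $A/4$. The loss
$$D_F(\theta,\theta+v)=\int_0^1t\,v^\top\nabla^2F(\theta+tv)v\,dt$$
is nondecreasing along rays in $v$, and $\nabla^2F\succeq G_0/2$ near $\theta_0$. Put $\widetilde u=\sqrt nG_0^{1/2}(\widehat\theta-\theta_0)$. For some fixed $\delta>0$ and large $n$, it follows that $nD_F\ge\frac14\min\{\|\widetilde u-u\|^2,n\delta\}$. Let $\widehat u$ be the projection of $\widetilde u$ onto the compact convex set $u(\mathcal H)$. Then $nD_F\ge\frac14\|\widehat u-u\|^2$ for large $n$.

Let $\xi(\eta)$ be the expected count vector under $\eta$, divided by $n$. For large $n$, the Bernoulli variance of type $i$ is at most $2\sigma'(o_i)$ throughout $\mathcal H$. One label then has divergence at most $(f_i-f_i')^2/n$, and the chain rule gives (1). ∎

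A *Gaussian query* $(i,x)$ returns $f_i+N(0,1/x)$ and spends $x$ units in coordinate $i$ of the budget.

**Lemma A.2.** *Suppose a Gaussian procedure makes boundedly many queries from a finite menu, spends a vector in $\Xi$, and estimates $u$ with worst-case mean squared error $\rho$. Then $\limsup R_n^{\rm seq}\le\rho/2$. If its queries are fixed in advance, then $\limsup R_n^{\rm fr}\le\rho/2$.*

*Proof.* To simulate $(i,x)$, take $N=\lfloor nx\rfloor$ labels. Add independent uniform noise on $(-\frac12,\frac12)$ to their sum, subtract $N\sigma(o_i)$, and divide by $\sqrt{Nx\sigma'(o_i)}$. By the binomial local limit theorem, the result converges in total variation to $N(f_i,1/x)$, uniformly on $\mathcal H$. The whole transcript therefore converges in the same sense. Project the output onto $u(\mathcal H)$. On this bounded set, $nD_F$ converges uniformly to half the squared error. ∎

**Rescaling.** Dividing all precisions of a Gaussian procedure by $K\ge1$ costs at most a factor $K$ in risk. Indeed, the new responses divided by $\sqrt K$ are the original responses for $\eta/\sqrt K\in\mathcal H$, and we multiply the output by $\sqrt K$.

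For $\xi\in\mathbb R_+^L$, let $\rho(\xi)$ be the minimax risk for $u$ given $y=\sqrt\xi f+Z$. Here $Z$ is standard Gaussian and products are coordinatewise. The function $\rho$ is finite and nonincreasing, and
$$\rho(\xi/K)\le K\rho(\xi).\tag{2}$$
By sufficiency, independent observations at $\xi$ and $\xi'$ are equivalent to one observation at $\xi+\xi'$.

## B Theory for Frozen Designs

We assume (1) with $A>0$ and fix an integer $s\ge1$. We first obtain allocations that estimate individual directions. We next bound correlations with a Gaussian vector, and then combine the two bounds.

### B.1 Estimating Individual Directions

**Lemma B.1.** *With $\xi^0=\xi(0)$, every $\eta\in\mathcal H$ satisfies $\|u\|\le6\sqrt A\,(1+\|f\|_{\xi^0})$.*

*Proof.* If $\|f\|_{\xi^0}\le1$, Pinsker's inequality gives $\mathrm{TV}(P_0,P_\eta)\le2^{-1/2}$. If also $\|u\|>6\sqrt A$, the event $\|\widehat u\|\le3\sqrt A$ has probability at least $8/9$ under $P_0$ and at most $1/9$ under $P_\eta$. This is impossible, since $7/9>2^{-1/2}$. When $\|f\|_{\xi^0}>1$, apply this argument to $\eta/\|f\|_{\xi^0}$. ∎

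The next lemma trades variance for bias. It combines a determinant argument in the style of Kiefer & Wolfowitz (1960) with Assouad's method.

**Lemma B.2.** *There are $\xi^1\in\Xi$ and an orthogonal projection $P$ with kernel of dimension at most $32s$ such that, on $\mathcal H$,*
$$\|Pu\|\le6\sqrt{sA}+32\sqrt{A/s}\,\|f\|_{\xi^1}.$$

*Proof.* Set $\alpha=A/s^2$. For probability measures $\nu$ on $\mathcal H/s$ and $\xi\in\Xi$, consider
$$\log\det(\alpha I+\mathbb E_\nu uu^\top)-512s\,\mathbb E_\nu\|f\|_\xi^2 .$$
This function is continuous, concave in $\nu$ and affine in $\xi$ on compact convex sets. It therefore has a saddle point $(\nu,\xi^1)$. Write
$$S=\alpha I+\mathbb E_\nu uu^\top,\qquad Q(\eta)=u^\top S^{-1}u,\qquad D=\mathbb E_\nu Q,$$
and $\Gamma=\mathbb E_\nu\|f\|^2_{\xi^1}=\max_{\xi\in\Xi}\mathbb E_\nu\|f\|_\xi^2$. Differentiating toward a point mass gives
$$Q(\eta)-512s\|f\|_{\xi^1}^2\le D-512s\Gamma\qquad(\eta\in\mathcal H/s).\tag{3}$$
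Taking $\eta=0$ shows that $\Gamma\le D/(512s)$.

*We claim that $D\le16s$.* Suppose otherwise. Let $w=\max\{1,Q/D\}$, so that $1\le\mathbb E_\nu w\le2$. Draw $\eta$ with density proportional to $w$ relative to $\nu$, and multiply it by $\sqrt{16s/(Dw)}\le1$. The resulting law $\nu'$ is supported on $\mathcal H/s$ and satisfies
$$Q\le16s,\qquad \mathbb E_{\nu'}Q\ge8s,\qquad \mathbb E_{\nu'}uu^\top\preceq S,\qquad \max_{\xi\in\Xi}\mathbb E_{\nu'}\|f\|_\xi^2\le\tfrac1{32}.$$

Draw $\eta_1,\dots,\eta_s$ independently from $\nu'$, together with independent signs $\varepsilon_j$. Use the prior $\eta=\sum_j\varepsilon_j\eta_j\in\mathcal H$. Let $\Delta_j$ be the distance from $u_j$ to the span of $u_1,\dots,u_{j-1}$. Let $\widetilde\Delta_j$ be the corresponding distance after applying $S^{-1/2}$ to all these vectors.

The vector $S^{-1/2}u_j$ has second moment at most $I$ and is independent of the preceding span. Its projection on that span therefore has expected squared norm at most $s$. Consequently,
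$$\Delta_j^2\ge\alpha\widetilde\Delta_j^2,\qquad \mathbb E\widetilde\Delta_j^2\ge7s,\qquad\widetilde\Delta_j^2\le16s.$$

Put $\eta^{-j}=\eta-\varepsilon_j\eta_j\in\mathcal H$, and let $\mathrm{TV}_j$ be the total variation distance between the two laws $P_{\eta^{-j}\pm\eta_j}$. Comparing each with $P_{\eta^{-j}}$ gives $\mathrm{TV}_j\le\sqrt2\,\|f(\eta_j)\|_{\xi(\eta^{-j})}$. Since $\eta^{-j}$ is independent of $\eta_j$, we get $\mathbb E\,\mathrm{TV}_j\le1/4$.

Condition on everything in the prior except $\varepsilon_j$. Along the $j$th Gram–Schmidt direction of $u_1,\dots,u_s$, the two possible targets are $2\Delta_j$ apart. The average squared error in that direction is thus at least $\Delta_j^2(1-\mathrm{TV}_j)$. These directions are orthogonal, so
$$A\ge\sum_j\mathbb E\,\Delta_j^2(1-\mathrm{TV}_j)\ge\alpha s(7s-4s)=3A.$$
This contradiction proves the claim.

Each eigenvalue of $\mathbb E_\nu uu^\top$ above $\alpha$ contributes at least $1/2$ to $D$. There are therefore at most $32s$ of them. Let $P$ project onto the remaining eigenvectors, so that $\|Pu\|^2\le2\alpha Q(\eta)$. Applying (3) to $\eta/s$ gives
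$$\|Pu\|^2\le32sA+1024(A/s)\|f\|_{\xi^1}^2.\qquad∎$$

Both lemmas have the form $\|Pu\|\le\beta+\omega\|f\|_\xi$, with $P=I$ in Lemma B.1. For each unit vector $v$, such a bound yields a vector $c_v$ with
$$\|c_v\|\le\omega,\qquad\sup_{\mathcal H}\big|\langle v,Pu\rangle-\langle c_v,\sqrt\xi f\rangle\big|\le\beta.\tag{4}$$
To see this, note that $\sup_\eta\min_{\|c\|\le\omega}\{\langle v,Pu\rangle-\langle c,\sqrt\xi f\rangle\}\le\beta$. Then apply (T2) and the symmetry of $\mathcal H$.

**Lemma B.3.** *Let $\eta$ have any prior, and let $(y,m)$ be jointly distributed with it, with $m\in\mathbb R^d$. Let $y^0,y^1$ be Gaussian observations at $\xi^0,\xi^1$ with fresh noise. Then*
$$\mathbb E\|u-\mathbb E[u\mid y,y^0,y^1]\|^2\lesssim sA+\mathbb E\|u-m\|^2+\frac As\min\{I(\eta;m\mid y),\,d\}.$$

The estimator in this lemma does not observe $m$.

*Proof.* By Lemma B.1 and (4), each coordinate in $\ker P$ can be estimated from $y^0$ with risk at most $72A$. These coordinates contribute $O(sA)$.

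For $Pu$, let $(\eta'',m'')$ be a conditionally independent copy of $(\eta,m)$ given $(y,y^1)$. The Bayes risk given $(y,y^1)$ is $\frac12\mathbb E\|P(u-u'')\|^2$. Write
$$y^1=\sqrt{\xi^1}f+Z=\sqrt{\xi^1}f''+Z''.$$
From a $1$-net of the sphere with at most $3^d$ points, choose $v=v(m,m'')$ with $\langle v,P(m-m'')\rangle\ge\frac12\|P(m-m'')\|$. Apply (4) with $\beta=6\sqrt{sA}$ and $\omega=32\sqrt{A/s}$. The triangle inequality gives
$$\|P(u-u'')\|\le3\|u-m\|+3\|u''-m''\|+4\beta+2\langle c_v,Z''-Z\rangle.\tag{5}$$

Applying Donsker–Varadhan to $\langle c_v,Z\rangle^2/4\omega^2$ gives
$$\mathbb E\langle c_v,Z\rangle^2\le4\omega^2\{I(Z;v)+1\}.$$
The size of the net gives $I(Z;v)\le d\log3$. For a second bound, note that $Z$ is independent of $(y,m)$, and that $m''$ is independent of $(Z,m)$ given $(y,y^1)$. Hence
$$I(Z;v)\le I(Z;m''\mid y,m)\le I(y^1;m''\mid y)=I(y^1;m\mid y)\le I(\eta;m\mid y).$$
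The same bounds hold for $Z''$ by exchangeability. Square (5) and take expectations. ∎

### B.2 Gaussian Correlations and Pool Size

The pool size enters only through the following lemma. Set $q=2+2\log L$.

**Lemma B.4.** *For each $\lambda>0$ there is $\xi^2\in\Xi$ such that every measurable map $g\mapsto\eta(g)\in2\mathcal H$, with $g\sim N(0,I_d)$, satisfies*
$$\mathbb E\langle g,u\rangle\le2\sqrt{qdA}+\frac\lambda2\mathbb E\|u\|^2+\frac3\lambda\mathbb E\|f\|_{\xi^2}^2 .$$

*Proof.* First take a map into $\mathcal H$ and put $\Gamma=\max_{\xi\in\Xi}\mathbb E\|f\|_\xi^2$. We show that
$$\mathbb E\langle g,u\rangle\le\sqrt{qdA}+\sqrt{6\Gamma\,\mathbb E\|u\|^2}.\tag{6}$$
Replacing the map by its odd part preserves the left side and does not increase the right side. So assume that it is odd.

Let $\vartheta=(q-1)^{-1/2}$ and $\widetilde\eta=T_\vartheta\eta$, which takes values in $\mathcal H$. Omitting coordinates with $\mathbb Ef_i^2=0$, (T3) gives
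$$\mathbb E\max_i\frac{\widetilde f_i^{\,2}}{\mathbb Ef_i^2}\le L^{2/q}\le3.$$
It follows that $\mathbb E\max_{\xi\in\Xi}\|\widetilde f\|_\xi^2\le3\Gamma$. The maximum is now inside the expectation, so the bound covers allocations that depend on $g$.

Draw data $\mathcal D$ from $P_{\widetilde\eta(g)}$. By (1),
$$I(g;\mathcal D)\le\mathbb E\,\mathrm{KL}(P_{\widetilde\eta(g)}\|P_0)\le3\Gamma.$$
The posterior mean $\bar u=\mathbb E[\widetilde u\mid\mathcal D]$ has risk at most $A$, and $\mathbb E\|\bar u\|^2\le\vartheta^2\mathbb E\|u\|^2$. By (T1),
$$\vartheta\,\mathbb E\langle g,u\rangle=\mathbb E\langle g,\widetilde u-\bar u\rangle+\mathbb E\langle\mathbb E[g\mid\mathcal D],\bar u\rangle\le\sqrt{dA}+\vartheta\sqrt{6\Gamma\,\mathbb E\|u\|^2}.$$
This proves (6).

For a map into $2\mathcal H$, apply (6) to half of it and use the arithmetic–geometric mean inequality. This gives
$$\min_{\xi\in\Xi}\Big\{\mathbb E\langle g,u\rangle-\frac\lambda2\mathbb E\|u\|^2-\frac3\lambda\mathbb E\|f\|_\xi^2\Big\}\le2\sqrt{qdA}.$$
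The expression is concave in the map and affine in $\xi$. By (T2), one $\xi^2$ works for all maps. ∎

### B.3 Proof of Theorem 4.1

**The square-root bound.** Apply Lemma B.3 with constant $y$, $m=u$ and $s=\lceil\sqrt d\rceil$. Taking the supremum over priors and using (2) gives $\rho((\xi^0+\xi^1)/2)\lesssim\sqrt d\,A$.

**The cube-root bound.** Let $s=\lceil(qd)^{1/3}\rceil$, and let $K\ge1$ be a universal constant chosen below. Take $\xi^2$ from Lemma B.4 with $\lambda=\sqrt{s/(KA)}$. Set $\bar\xi=\xi^0+\xi^1+\xi^2$ and $\rho_1=\rho(K\bar\xi)$.

Fix any prior and introduce
$$y=\sqrt{K\bar\xi}\,f+Z,\qquad z=\lambda u+g,$$
with independent standard Gaussian $Z$ and $g$. The variable $z$ is used only in the analysis. Put $m=\mathbb E[u\mid y,z]$ and $M=\mathbb E\|u-m\|^2$. Comparing the conditional law of $z$ with $N(\lambda\mathbb E[u\mid y],I)$ gives
$$J:=I(\eta;z\mid y)\le\lambda^2\rho_1/2.\tag{7}$$

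Let $\eta'$ be a fresh posterior draw given $(y,z)$, and define $\bar\eta(g)=\mathbb E[\eta'-\eta\mid g]\in2\mathcal H$. Then $\bar u(g)=\mathbb E[m-u\mid g]$. Since $m-u$ is orthogonal to functions of $(y,z)$,
$$\mathbb E\|\bar u\|^2\le M,\qquad\mathbb E\langle g,\bar u\rangle=\mathbb E\langle z-\lambda u,m-u\rangle=\lambda M.$$

The vector $Z'=y-\sqrt{K\bar\xi}f'$ is standard Gaussian, because $(\eta',y)$ has the law of $(\eta,y)$. Also $\sqrt{K\bar\xi}\,\bar f(g)=-\mathbb E[Z'\mid g]$. The vector $g$ is independent of $y$, and $\eta'$ is independent of $g$ given $(y,z)$. Therefore
$$I(Z';g)\le I(\eta';g\mid y)\le I(\eta';z\mid y)=J.$$
By (T1) and (7), $\mathbb E\|\bar f\|_{\xi^2}^2\le\lambda^2\rho_1/K$. Lemma B.4 applied to $\bar\eta$ now yields
$$M\le\frac{4\sqrt{qdA}}\lambda+\frac{6\rho_1}K\le4\sqrt K\,sA+\frac{6\rho_1}K .$$

We also have $(A/s)I(\eta;m\mid y)\le(A/s)J\le\rho_1/(2K)$. The observations $(y,y^0,y^1)$ use total allocation at most $2K\bar\xi$. Apply Lemma B.3 and take the supremum over priors to obtain
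$$\rho(2K\bar\xi)\le C_1\big(\sqrt K\,sA+\rho_1/K\big),$$
where $C_1\ge1$ does not depend on $K$. By (2), $\rho_1\le2\rho(2K\bar\xi)$. Choosing $K=4C_1$ absorbs the last term. A further use of (2) gives $\rho(\bar\xi/3)\lesssim sA$.

Both $(\xi^0+\xi^1)/2$ and $\bar\xi/3$ belong to $\Xi$. Lemma A.2 therefore gives $\limsup R_n^{\rm fr}\lesssim\Lambda(d,L)A$. By Lemma A.1, this holds for every $A>4\liminf R_n^{\rm seq}$. ∎

## C The Matching Construction

We define the instance, bound the risk of frozen procedures, and give a sequential procedure in two stages. Auxiliary symbols are defined afresh in this appendix.

### C.1 The Instance

Let $\ell=\lceil\log d\rceil$, and fix an integer $m$ with $\ell\le m\le\sqrt d$. Set
$$b=\lfloor(d/m^2)^{1/3}\rfloor,\qquad s=bm,\qquad k=bs,\qquad M=s^{20}.$$
Then $mk=s^2$, $sk\le d$, $m\le k\le s^2$, and $\frac12(dm)^{1/3}\le s\le\sqrt d$.

**Lemma C.1.** *There are $s\times m$ matrices $V_1,\dots,V_M$ with orthonormal columns such that, for a universal $C_0$,*
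$$\sum_{j\in S}V_jV_j^\top\preceq C_0I\quad\text{whenever }|S|\le b.\tag{8}$$
*Consequently, for all weights $\mu_j\ge0$,*
$$\sum_j\mu_jV_jV_j^\top\preceq C_0\Big(\max_j\mu_j+\frac1b\sum_j\mu_j\Big)I.\tag{9}$$

*Proof.* Draw the $V_j$ independently and uniformly. For a unit vector $v$, multiplying $\|V_j^\top v\|^2$ by an independent $\chi_s^2$ variable gives a $\chi^2_m$ variable. Jensen's inequality yields $\mathbb E\exp(s\|V_j^\top v\|^2/4)\le2^{m/2}$. For $|S|=b$, therefore,
$$\mathbb P\Big(\sum_{j\in S}\|V_j^\top v\|^2>t\Big)\le2^{s/2}\exp(-st/4).$$
A union bound over $M^b\le\exp(10s)$ sets and a $\frac12$-net of size $5^s$ proves (8).

For (9), sort the weights decreasingly and split them into groups of $b$. The largest weight in each group after the first is at most the average of the preceding group. Apply (8) to each group. ∎

**Nuisance coordinates.** Let $\mathcal Z$ be the set of $m\times k$ sign matrices $\zeta$ with $\|\zeta\|_{\rm op}\le C\sqrt k$. By the standard norm bound for random sign matrices, $C$ can be chosen so that $\mathcal Z$ contains at least half of them. Conditioning on $\mathcal Z$ thus at most doubles nonnegative expectations.

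The nuisance vector $a$ is indexed by pairs $x=(j,\zeta)\in[M]\times\mathcal Z$ and satisfies $\|a\|_1\le1$. We call $j$ the *block* of $x$. Let $\pi$ be the uniform law on these pairs, and write $a(\varphi)=\sum_xa_x\varphi(x)$. Define
$$Y(j,\zeta)=V_j\zeta,\qquad \bar a_j=\sum_\zeta a_{j,\zeta}\,\zeta,\qquad U=a(Y)=\sum_jV_j\bar a_j .$$
Then $\|Y\|=s$ and $\sum_j\|\bar a_j\|\le s$. We regard the $s\times k$ matrix $U$ as a vector in $\mathbb R^d$ by adding zeros.

**Policy and comparisons.** All center logits are zero and $\theta_0=0$. The policy has temperature one and $d$ equally likely prompts. Prompt $l$ has two equally weighted responses with feature gap $2\sqrt d\,\mathbf e_l$, where $\mathbf e_l$ is a coordinate vector. This gives $G_0=I$.

There are two kinds of comparisons, each available to both annotators.

- *Reward comparison* $l\le d$ has $X=2d\,\mathbf e_l$ and judge deviation $2d\,U_l$. Thus $f=d(h_l+U_l)$ for the judge and $f=d\,h_l$ for a human.
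- *Probe* $\varphi$, with $\mathbb E_\pi\varphi^2=1$, has $X=0$ and judge deviation $s\,a(\varphi)/\sqrt2$. Thus $f=s\,a(\varphi)/\sqrt8$ for the judge and $f=0$ for a human.

The probes are the normalizations of the finitely many nonzero functions that the procedure below may request. All deviations are linear in $a$, which defines $W$.

### C.2 Risk of Frozen Procedures

Draw $(j,\zeta)\sim\pi$. Let $a$ be the corresponding coordinate vector, and let $h=-V_j\zeta$. Judge labels on reward comparisons then have $f=0$. Since $\mathbb Eh_l^2\le2$, every feasible allocation satisfies $\mathbb E\|f\|_\xi^2\le s^2/8+2$.

For a frozen procedure with data $\mathcal D$, the allocation in (1) does not depend on $\eta$. Hence
$$I(\zeta;\mathcal D\mid j)\le\mathbb E\,\mathrm{KL}(P_\eta\|P_0)\le s^2/8+2.$$
Applying (T1) relative to the full sign cube gives, for large $s$,
$$\mathbb E\|\mathbb E[\zeta\mid\mathcal D,j]\|^2\le2(s^2/8+2+\log2)\le s^2/2.$$
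Since $\|\zeta\|^2=s^2$ and $V_j$ preserves norms, the Bayes risk for $h$ is at least $s^2/2$. Lemma A.1 gives
$$\liminf R_n^{\rm fr}\ge s^2/8.\tag{10}$$

### C.3 Screening Large Blocks

We work with Gaussian queries and use no human labels. Half the judge budget, spread equally over the reward comparisons, estimates $h+U$ with risk $2$. It remains to estimate $U$.

Say that observing $a(\varphi)$ with noise variance $v$ has *cost* $\mathbb E_\pi\varphi^2/v$. The remaining budget pays for cost $s^2/16$. By rescaling and Lemma A.2, for $K\ge1$,
$$\text{cost }O(Ks^2)\text{ and risk }O(s\ell)\text{ for }U\quad\Longrightarrow\quad\limsup R_n^{\rm seq}\lesssim Ks\ell.\tag{11}$$

**Failure events.** We bound cost and error on an event of probability $1-O(1/d)$, uniformly in $a$. The procedure halts and outputs zero if it would exceed its cost bound. Its output is always projected onto the ball of radius $s$. Failures therefore add $O(s^2/d)=O(1)$ to the risk.

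Both stages together make at most $d^{14}$ observations. We may thus assume that every standardized noise variable has magnitude at most $B=6\sqrt\ell$, and $B\le s$ for large $d$.

**Measuring a region.** For a subset $E$ of one block, observe each entry of $a(\zeta\mathbf 1_E)$ with standard deviation $\varepsilon/s^2$. This gives
$$\text{error at most }\varepsilon\quad\text{at cost}\quad s^6\pi(E)/\varepsilon^2.\tag{12}$$
To *open* block $j$ means to measure $\bar a_j$ with error $s^{-4}$. This costs $s^{14}/M=s^{-6}$.

**Stage 1.** For each block, draw $60\ell$ sign matrices $\omega$ independently from a four-wise independent family of size $O(s^4)$. Observe each $\langle\omega,\bar a_j\rangle$ with variance one. Each observation costs at most $2s^2/M$, so the total is $O(s^2\ell)$. *Flag* block $j$ if one of its observations exceeds $2B$ in magnitude.

By the Paley–Zygmund inequality, a draw satisfies $|\langle\omega,\bar a_j\rangle|\ge\|\bar a_j\|/2$ with probability at least $3/16$. Except with probability $1/d$, every block has such a draw. Then
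$$\|\bar a_j\|\le6B\quad\text{for every unflagged block}.\tag{13}$$
A flagged block has $\|\bar a_j\|\ge1/s$, so at most $s^2$ blocks are flagged.

**Polynomial pools.** When $m=\ell$, we may stop here. Open the flagged blocks and output their estimated contribution to $U$. By Cauchy–Schwarz, (9) and (13), with sums over unflagged blocks,
$$\Big\|\sum V_j\bar a_j\Big\|^2\le\Big(\sum\|\bar a_j\|\Big)\Big\|\sum\|\bar a_j\|V_jV_j^\top\Big\|_{\rm op}\le C_0s(6B+m)\lesssim s\ell .$$
This procedure needs $O(d+Ms^4)\le d^9$ types. By (11),
$$\limsup R_n^{\rm seq}\lesssim s\ell^2.\tag{14}$$

### C.4 Recovering the Diffuse Remainder

For larger $m$, screening guarantees only a squared error of order $sm$. Stage 2 reduces this to $O(s\ell)$.

Let $\mu_j=\sum_\zeta|a_{j,\zeta}|$. Call a block *heavy* if $\mu_j>1/b$ and *light* otherwise. There are fewer than $b$ heavy blocks. This classification is used only in the analysis.

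Draw $r=\lceil C\ell^2\rceil$ vectors $w\in\{\pm1\}^k$ independently from an $8\ell$-wise independent family. Let $\Omega$ be the $k\times r$ matrix with columns $w/\sqrt r$. Then $\|\Omega\|_{\rm op}\le\sqrt k\le s$.

**Lemma C.2 (Sketch).** *For each fixed $a$, the following hold with probability $1-O(1/d)$.*

1. *Every heavy block satisfies $\|\bar a_j\Omega\|^2\le24\ell\|\bar a_j\|^2$.*
2. *For every function $\psi$ supported on the light blocks with $|\psi|\le1$,*
$$\|a(\psi Y)\|^2\le2\|a(\psi Y)\Omega\|^2+s.$$

*Proof.* For matrices with both dimensions at most $d$, (T4) with $p=4\ell$ and Markov's inequality give
$$\mathbb P\Big(\Big\|\sum_lw_lA_l\Big\|_{\rm op}^2>24\ell v\Big)\le2d^{-3}.\tag{15}$$
For part 1, take the $A_l$ to be the columns of $\bar a_j$, and use a union bound over heavy blocks and columns of $\Omega$.

For part 2, identify $s\times k$ matrices with vectors and define
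$$\Sigma=\sum_{x\ \rm light}|a_x|\operatorname{vec}Y(x)\operatorname{vec}Y(x)^\top,\qquad H=\Sigma^{1/2}(\Sigma+sI)^{-1/2}.$$
Let $A_l$ be the $s$ rows of $H$ that correspond to matrix column $l$. Then $\sum_lA_l^\top A_l=H^2\preceq I$. Since $H^2\preceq\Sigma/s$, the definition of $\mathcal Z$ and (9) give
$$\sum_lA_lA_l^\top\preceq\frac1s\sum_{x\ \rm light}|a_x|Y(x)Y(x)^\top\preceq\frac{Ck}s\sum_{j\ \rm light}\mu_jV_jV_j^\top\preceq C'I,$$
where we used $k=bs$.

Put $Q_w=(\sum w_lA_l)^\top(\sum w_lA_l)$. Its mean is $H^2$ and its operator norm is at most $k$. By (15), the norm is $O(\ell)$ except with probability $2d^{-3}$. Replace $Q_w$ by zero on that event and add $I-H^2$. The result is positive semidefinite, has norm $O(\ell)$, and has mean at least $\frac34I$. By (T5), except with probability $1/d$,
$$\frac1r\sum_wQ_w\succeq H^2-\tfrac12I.\tag{16}$$

Let $N=a(\psi Y)$. Cauchy–Schwarz gives $\langle N,z\rangle^2\le z^\top\Sigma z$ for all $z$. Hence $N=\Sigma^{1/2}y$ for some $\|y\|\le1$. For $y'=(\Sigma+sI)^{1/2}y$, we have $N=Hy'$ and $\|y'\|^2\le\|N\|^2+s$. Evaluating (16) at $y'$ gives $\|N\Omega\|^2\ge\|N\|^2-\frac12(\|N\|^2+s)$. ∎

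**Measuring the sketch.** Observe the $s$ entries of each $Uw$ with variance one. By (9), entry $i$ costs at most
$$\frac{2k}M\sum_j\|V_j^\top\mathbf e_i\|^2\lesssim \frac kb=s.$$
At total cost $O(s^2\ell^2)$, we obtain $y_0$ with $\|y_0-U\Omega\|\le B\sqrt s$.

**One round.** The input is an $s\times r$ matrix $v$ of unit norm. The round proceeds as follows.

1. Open every flagged block and every block with $\|V_j^\top v\|^2>C_0/b$. By (8), there are fewer than $b$ blocks of the second kind.

2. For each other block, round $V_j^\top v$ to a point $v_j$ of a fixed $s^{-2}$-net of the unit ball in $\mathbb R^{m\times r}$. Define
$$E_j=\{(j,\zeta):|\langle v_j,\zeta\Omega\rangle|>\Delta\},\qquad\Delta=C\sqrt{s\ell}.$$
Since $\|v_j\Omega^\top\|\lesssim\sqrt{k/b}=\sqrt s$, Hoeffding's inequality gives $\sum_j\pi(E_j)\le s^{-52}$ for a suitable $C$. Measure each $a(\zeta\mathbf 1_{E_j})$ with error $s^{-21}$.

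3. Open block $j$ as well if this measurement has norm above $2s^{-2}$. The true norm then exceeds $s^{-2}$. The true norms sum to at most $s$, so this opens at most $s^3$ blocks.

At most $2s^3$ blocks are opened in the round. By (12), the round costs $O(s^{-3})$.

Let $\chi$ be the indicator of the opened blocks together with the sets $E_j$ in the other blocks. Multiplying the corresponding measurements by $V_j$ and summing gives $\widehat U$ with
$$\|\widehat U-a(\chi Y)\|\le2s^3\cdot s^{-4}+Ms^{-21}=3/s.$$
Wherever $\chi=0$, we have $|\langle v,Y\Omega\rangle|\le\Delta+1$. The residual $N=a((1-\chi)Y)$ therefore satisfies
$$|\langle v,N\Omega\rangle|\le\Delta+1.\tag{17}$$

Let $N^{\rm H}$ be the contribution of the heavy blocks to $N$. An opened block contributes zero. Any other block is unflagged and contributes $V_j(\bar a_j-a(\zeta\mathbf 1_{E_j}))$, where the subtracted term has norm at most $3s^{-2}$. By (8), (13) and Lemma C.2(1),
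$$\|N^{\rm H}\|^2+\|N^{\rm H}\Omega\|^2\lesssim b\ell^2\le s\ell.\tag{18}$$

**Stage 2.** We choose the directions by Blackwell's (1956) approachability rule. Set $S_0=0$ and $T=s^4$. In round $t\le T$, use $v_t=S_{t-1}/\|S_{t-1}\|$, or any unit matrix if $S_{t-1}=0$. Then update
$$S_t=S_{t-1}+y_0-\widehat U_t\Omega .$$
The output is the average of the $\widehat U_t$. All rounds together cost $O(s)$.

Each increment differs from $N_t\Omega$ by at most $B\sqrt s+3$ in norm. Its norm is thus at most $2s^2$. By (17), its inner product with $v_t$ is at most $\Delta'=\Delta+B\sqrt s+4$. Hence
$$\|S_t\|^2\le\|S_{t-1}\|^2+2\Delta'\|S_{t-1}\|+4s^4,$$
and induction gives $\|S_T\|\le T\Delta'+2s^2\sqrt T$. The average residual $\bar N$ therefore satisfies $\|\bar N\Omega\|^2\lesssim s\ell$.

By convexity, the heavy part of $\bar N$ satisfies (18). The sketch of its light part therefore has squared norm $O(s\ell)$. Lemma C.2(2) holds simultaneously for all $\psi$, so it applies to this data-dependent light part. We conclude that $\|\bar N\|^2\lesssim s\ell$.

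The output is within $3/s$ of $U-\bar N$, and the total cost is $O(s^2\ell^2)$. By (11),
$$\limsup R_n^{\rm seq}\lesssim s\ell^3.\tag{19}$$

**Pool size.** A probe in step 2 is determined by a block, a matrix entry, a net point and $\Omega$. The number of such probes is at most
$$Ms^2\,(3s^2)^{mr}\,\{2(2k)^{4\ell}\}^{r}.$$
The screening, opening and sketch probes number at most $\exp(O(\ell^2))$. Since $m\ge\ell$, the instance has at most $\exp(C_2m\ell^3)$ types for a universal $C_2$.

### C.5 Proof of Theorem 5.1

Let $m_0=\lfloor\log L/(C_2\ell^3)\rfloor$.

If $m_0\ge\ell$, take $m=\min\{m_0,\lfloor\sqrt d\rfloor\}$ and use both stages. The instance has at most $L$ types. By (10) and (19), the gain is at least
$$\frac{cs}{\ell^3}\gtrsim\frac{(dm)^{1/3}}{\ell^3}\gtrsim\frac{\Lambda(d,L)}{\ell^4}.$$

If $m_0<\ell$, then $\log L\lesssim\ell^4$. Take $m=\ell$ and use Stage 1 alone, which needs at most $d^9\le L$ types. By (10) and (14), the gain is at least
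$$\frac{cs}{\ell^2}\gtrsim d^{1/3}\ell^{-5/3}\gtrsim\frac{\Lambda(d,L)}{\ell^4}.\qquad∎$$
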